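# A Short Convergence Proof for the Gauss-Newton-Based Broyden's Class Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the global convergence theorem of Li and Zhao for the Gauss-Newton-based Broyden's class algorithm. As in their theorem, the Jacobian is symmetric, bounded and uniformly nonsingular on an open convex set containing a level set of the residual. The Broyden parameter may take any values that exceed the critical value and stay below 1 by a fixed margin. The proof uses one matrix identity and the linear dependence of $n+1$ vectors in $\mathbb R^n$. It needs neither a determinant estimate nor a logarithmic potential, and it also shows that the iterates converge to a solution.

**Keywords:** Global Convergence, Broyden's Class, Symmetric Nonlinear Equations, Gauss-Newton, Regression Analysis

## 1. Introduction

Fitting a regression model by least squares means minimizing a function $f$ of the parameters. The stationary points of $f$ solve

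$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

with $g=\nabla f$, a system whose Jacobian is symmetric. Li and Fukushima [1] introduced a Gauss-Newton-based BFGS method for such systems, and Gu, Li, Qi and Zhou [2] gave a norm descent variant. Li and Zhao [3] replaced the BFGS formula by Broyden's class. Their main result [3, Theorem 4.1] states that $\liminf\|g(x_k)\|=0$ under Assumption A and condition (4.1) below.

The usual analysis of these updates follows both the trace and the determinant of the quasi-Newton matrix. It goes back to Powell [4]. Byrd, Nocedal and Yuan [5] extended it to parameters in $[0,1)$, and negative parameters were treated in [6-8]. Byrd and Nocedal [9] combined the two quantities into the potential $\operatorname{Tr}B-\ln\det B$, which remains the standard tool [10].

The argument in [3], the only one we know for this theorem, estimates that potential, counts the iterations on which it behaves well, and refers to [1] for the rest. Two of its steps do not follow from the facts given for them, as Section 5 shows.

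Can the potential be avoided? We show that it can. If the method fails, the direction of $B_ks_k$ changes more and more slowly. This forces $n+1$ consecutive steps to be nearly conjugate, which is impossible in $\mathbb R^n$. The resulting proof treats positive and negative parameters together and uses no lemma from [1] or [3]. Under Assumption A it also gives slightly more than [3]: the parameter need not keep a margin from its critical value, and the iterates converge. Like [3], it excludes the DFP update. That update can fail in the different setting of minimization with Wolfe line searches [11].

Several ingredients are borrowed. The line search estimates in Lemmas 4.1 and 4.2 are versions of those in [1]. Using the trace is Powell's idea [4], and absorbing its cross terms when the angle cosine is small comes from [5]. The boundedness argument in Lemma 4.1 is the classical one behind Hadamard's global inverse theorem [12, Section 5.3]. Our contribution is Lemma 4.3, which we have not found in the literature.

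Throughout, $g:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, as in [3]. We write $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Section 2 recalls the method of [1], Section 3 states the algorithm, Section 4 contains the proof, and Section 5 gives two examples.

## 2. The Gauss-Newton-Based BFGS Method

At the point $x_k$, the method of [1] approximates the gradient of $\frac12\|g\|^2$ by a difference quotient $q_k$. It then obtains a direction $d_k$ from a positive definite matrix $B_k$:

$$q_k=\frac{g(x_k+\alpha_{k-1}g_k)-g_k}{\alpha_{k-1}},\qquad B_kd_k=-q_k. \tag{2.1}$$

A steplength $\alpha$ is acceptable if

$$\|g(x_k+\alpha d_k)\|^2-\|g_k\|^2\le-\sigma_1\|\alpha g_k\|^2-\sigma_2\|\alpha d_k\|^2+\varepsilon_k\|g_k\|^2, \tag{2.2}$$

where $\sigma_1,\sigma_2>0$, $\varepsilon_k>0$ and $\sum_k\varepsilon_k\le\varepsilon<\infty$. When $g_k\ne0$, the last term makes every sufficiently small $\alpha$ acceptable. The matrix is updated by the BFGS formula with

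$$s_k=x_{k+1}-x_k,\qquad \delta_k=g_{k+1}-g_k,\qquad y_k=g(x_k+\delta_k)-g_k. \tag{2.3}$$

## 3. Algorithm

For $s_k^Ty_k>0$, Broyden's class consists of the updates

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\phi_k(s_k^TB_ks_k)v_kv_k^T,\qquad v_k=\frac{y_k}{s_k^Ty_k}-\frac{B_ks_k}{s_k^TB_ks_k}. \tag{3.1}$$

BFGS is the case $\phi_k=0$ and DFP is the case $\phi_k=1$. Since $v_k^Ts_k=0$, every member satisfies the secant equation $B_{k+1}s_k=y_k$. The critical value of the parameter is

$$\phi_k^c=\frac1{1-u_k}<0,\qquad u_k=\frac{(s_k^TB_ks_k)(y_k^TB_k^{-1}y_k)}{(s_k^Ty_k)^2}\ge1,$$

with $\phi_k^c=-\infty$ if $u_k=1$. It is standard that $B_{k+1}$ is positive definite if $B_k$ is positive definite, $s_k^Ty_k>0$ and $\phi_k>\phi_k^c$ [13, Section 6.3].

**Algorithm 1** (Li and Zhao [3])

Step 0: Take $x_0\in\mathbb R^n$, a symmetric positive definite $B_0$, $r\in(0,1)$, $\alpha_{-1}>0$, and $\sigma_1,\sigma_2,\{\varepsilon_k\}$ as in Section 2. Set $k=0$.

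Step 1: If $g_k=0$, stop. Otherwise compute $d_k$ from (2.1).

Step 2: Take for $\alpha_k$ the largest of $1,r,r^2,\dots$ satisfying (2.2).

Step 3: Set $x_{k+1}=x_k+\alpha_kd_k$.

Step 4: Form $s_k$ and $y_k$ by (2.3). If $s_k^Ty_k>0$ and $\phi_k>\phi_k^c$, apply (3.1). Otherwise set $B_{k+1}=B_k$.

Step 5: Increase $k$ by one and return to Step 1.

Every $B_k$ is positive definite, so the algorithm is well defined.

## 4. Global Convergence

The condition on the parameter in [3] is

$$(1-\nu)\phi_k^c\le\phi_k\le1-\ell,\qquad \nu,\ell\in(0,1)\text{ fixed}. \tag{4.1}$$

We need only the weaker condition that, for a fixed $\ell\in(0,1)$,

$$\phi_k^c<\phi_k\le1-\ell\quad\text{whenever } s_k^Ty_k>0. \tag{4.2}$$

Let $\Omega=\{x:\|g(x)\|\le e^{\varepsilon/2}\|g_0\|\}$, which is a closed set.

**Assumption A.** There are an open convex set $\Omega_1\supset\Omega$ and constants $M\ge m>0$ such that, for all $x\in\Omega_1$, the Jacobian $\nabla g(x)$ is symmetric and

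$$m\|d\|\le\|\nabla g(x)d\|\le M\|d\|\qquad\text{for all } d\in\mathbb R^n.$$

For example, this holds for linear least squares when the design matrix has full column rank. In Lemmas 4.1 and 4.2 we suppose that Algorithm 1 does not stop.

**Lemma 4.1.** *Under Assumption A, $\|g_k\|$ converges, $\alpha_kg_k\to0$ and $s_k\to0$. Moreover, $g$ has a zero $x^*$ such that $\|x_k-x^*\|\le\|g_k\|/m$ for all large $k$. In particular, the iterates lie in a compact subset of $\Omega$.*

**Proof.** By (2.2), $\|g_{k+1}\|^2\le(1+\varepsilon_k)\|g_k\|^2$. Hence

$$\|g_k\|\le R:=\|g_0\|\prod_{i\ge0}(1+\varepsilon_i)^{1/2}<e^{\varepsilon/2}\|g_0\|.$$

By (2.2) again, the nonnegative quantity $\|g_k\|^2+R^2\sum_{i\ge k}\varepsilon_i$ decreases at step $k$ by at least $\sigma_1\|\alpha_kg_k\|^2+\sigma_2\|s_k\|^2$. This gives the first three assertions.

For $x\in\Omega$, consider the equation $\dot z=-\nabla g(z)^{-1}g(z)$, $z(0)=x$, in $\Omega_1$. Every solution satisfies $g(z(t))=e^{-t}g(x)$. It therefore stays in $\Omega$, has speed at most $e^{-t}\|g(x)\|/m$, and exists for all $t\ge0$. Solutions are unique because $g$ is locally injective. For a continuous vector field, uniqueness implies continuous dependence on the initial point [14, Chapter V].

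As $t\to\infty$, the point $z(t)$ converges, uniformly in $x\in\Omega$, to a zero $\pi(x)$ of $g$ with $\|x-\pi(x)\|\le\|g(x)\|/m$. So $\pi$ is continuous on $\Omega$. The zeros of $g$ are isolated, so $\pi$ is constant on every segment contained in $\Omega$.

The segment $[x_k,x_{k+1}]$ lies in $\Omega_1$, so $\|g\|\le R+M\|s_k\|$ on it. For large $k$ it therefore lies in $\Omega$. Thus $\pi(x_k)$ is eventually a fixed point $x^*$. □

When $s_k\neq0$, define

$$b_k=\frac{\|B_ks_k\|}{\|s_k\|},\qquad w_k=\frac{B_ks_k}{\|B_ks_k\|},\qquad c_k=\frac{w_k^Ts_k}{\|s_k\|}\in(0,1].$$

**Lemma 4.2.** *Let Assumption A hold, and suppose that $g_k\not\to0$. Then $s_k\ne0$ for large $k$, and:*

(a) *there are $\mu,L>0$ such that $s_k^Ty_k\ge\mu\|s_k\|^2$ and $\|y_k\|\le L\|s_k\|$ for large $k$;*

(b) $w_{k+1}-w_k\to0$;

(c) $c_k/(1+b_k)\to0$.

**Proof.** By Lemma 4.1, $\|g_k\|$ has a positive limit, so $\alpha_k\to0$. Put $J_k=\nabla g(x_k)$. Since $\nabla g$ is uniformly continuous on a compact neighborhood of the iterates,

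$$g(x_k+p_k)=g_k+J_kp_k+o(\|p_k\|)\quad\text{whenever }p_k\to0. \tag{4.3}$$

Taking $p_k=\alpha_{k-1}g_k$ gives $q_k=J_kg_k+o(1)$. Thus $\|q_k\|$ eventually lies between two positive constants. Also $q_{k+1}-q_k\to0$, by uniform continuity and $s_k\to0$. From $B_ks_k=-\alpha_kq_k$ we get, for large $k$,

$$s_k\ne0,\qquad w_k=-q_k/\|q_k\|,\qquad b_k=\|q_k\|/\|d_k\|.$$

This proves (b).

Taking $p_k=s_k$ and then $p_k=\delta_k$ gives $y_k=J_k^2s_k+o(\|s_k\|)$. By symmetry, $s_k^TJ_k^2s_k=\|J_ks_k\|^2$. So (a) holds with $\mu=m^2/2$ and $L=2M^2$.

For large $k$ we have $\alpha_k<1$, so the steplength $\alpha_k/r$ violates (2.2). Take $p_k=(\alpha_k/r)d_k=s_k/r$. By (4.3), the left side of (2.2) is then

$$2g_k^TJ_kp_k+o(\|p_k\|)=2q_k^Tp_k+o(\|p_k\|)=\big(-2\|q_k\|c_k+o(1)\big)\|p_k\|.$$

Dividing the violated inequality by $\|p_k\|$ and dropping the term with $\varepsilon_k$ gives

$$2\|q_k\|c_k\le\frac{\sigma_1\alpha_k\|g_k\|^2}{r\|d_k\|}+\sigma_2\|p_k\|+o(1)=o(b_k)+o(1).$$

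This proves (c). □

The next lemma concerns only the update formula.

**Lemma 4.3.** *Let $\{B_k\}$ be symmetric positive definite $n\times n$ matrices. Suppose that for all large $k$ they satisfy (3.1) with $s_k^Ty_k>0$ and $\phi_k\le1-\ell$, where $\ell\in(0,1)$. Then* (a), (b) *and* (c) *cannot all hold.*

**Proof.** Suppose that they all hold, and consider only large $k$. Rescaling the pair $(s_k,y_k)$ changes neither (3.1) nor (a)-(c), so assume $\|s_k\|=1$. Then $B_ks_k=b_kw_k$ and $s_k^TB_ks_k=b_kc_k$. Put

$$Y_k=\frac{y_ky_k^T}{s_k^Ty_k},\qquad \lambda_k=(1-\phi_k)\frac{b_k}{c_k}\ge\ell b_k,\qquad E_k=\frac{\phi_k}{1-\phi_k}\big(w_kw_k^T-c_k^2v_kv_k^T\big).$$

By (a), the matrices $Y_k$ are bounded and $c_kv_k=-w_k+O(c_k)$. Also $|\phi_k|/(1-\phi_k)\le1/\ell$ for either sign of $\phi_k$. Hence (3.1) reads

$$B_{k+1}=B_k+Y_k-\lambda_k\big(w_kw_k^T+E_k\big),\qquad\|E_k\|=O(c_k). \tag{4.4}$$

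*Part 1: the sum $\lambda_k+\dots+\lambda_{k+n}$ is bounded along a subsequence.*

Suppose first that $c_k\to0$. Taking traces in (4.4) gives, for a constant $C$ and all large $k$,

$$\operatorname{Tr}B_{k+1}\le\operatorname{Tr}B_k+C-\lambda_k/2.$$

If the sum tended to infinity, we would have $\operatorname{Tr}B_{k+n+1}\le\operatorname{Tr}B_k-1$ for all large $k$. This is impossible because the traces are positive.

Otherwise $c_k\ge\kappa>0$ along a subsequence. Let $k\to\infty$ along it. By the secant equation, $s_k^TB_{k+1}s_k=s_k^Ty_k=O(1)$. Now let $i=k+t$ with $t\ge1$ fixed, and suppose that $s_k^TB_is_k=O(1)$. By (b), eventually $w_i^Ts_k\ge\kappa/2$. The Cauchy-Schwarz inequality for $B_i$ gives

$$b_i^2(w_i^Ts_k)^2=(s_k^TB_is_i)^2\le(s_k^TB_is_k)\,b_ic_i.$$

So $b_i=O(1)$, and then $c_i\to0$ by (c). Evaluating (4.4) at $s_k$, we obtain

$$s_k^TB_{i+1}s_k+\lambda_i\big((w_i^Ts_k)^2+o(1)\big)=s_k^T(B_i+Y_i)s_k=O(1).$$

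The first term is positive and the factor multiplying $\lambda_i$ is eventually at least $\kappa^2/8$. Hence $\lambda_i=O(1)$ and $s_k^TB_{i+1}s_k=O(1)$. By induction on $t$, the numbers $\lambda_{k+1},\dots,\lambda_{k+n+1}$ are all bounded. This proves Part 1, with the subsequence shifted by one.

*Part 2: such a subsequence cannot exist.*

Let $k\to\infty$ along it, and let $i,j$ range over $\{k,\dots,k+n\}$. Since $b_j\le\lambda_j/\ell$ is bounded, (c) gives $c_j\to0$. Consequently

$$s_j^TB_js_j=b_jc_j\to0,\qquad E_i\to0,\qquad w_i^Ts_j=c_j+(w_i-w_j)^Ts_j\to0,$$

where the last limit uses (b). Sum (4.4) from $k$ to $j-1$ and evaluate at $s_j$. The $\lambda_i$ are bounded, so

$$s_j^TB_ks_j+\sum_{i=k}^{j-1}\frac{(y_i^Ts_j)^2}{s_i^Ty_i}=s_j^TB_js_j+o(1)\to0.$$

All terms on the left are nonnegative and $s_i^Ty_i\le L$. Therefore $y_i^Ts_j\to0$ for $i<j$.

The $(n+1)\times(n+1)$ matrices $(y_i^Ts_j)$ are bounded. They are singular, because $s_k,\dots,s_{k+n}$ are linearly dependent. Any limit point of them is thus singular. But it is also triangular with diagonal entries at least $\mu$, a contradiction. □

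**Theorem 4.1.** *Let Assumption A hold, together with (4.1) or merely (4.2). Then Algorithm 1 either stops at a zero of $g$ or generates a sequence converging to a zero of $g$. In the latter case $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** Suppose that the algorithm does not stop and that $g_k\not\to0$. Lemma 4.2 gives (a), (b) and (c). By (a) and (4.2), the update (3.1) is applied for all large $k$. This contradicts Lemma 4.3. Hence $g_k\to0$, and $x_k\to x^*$ by Lemma 4.1. □

## 5. Examples

The proof above does not depend on this section. The examples explain why two steps of [3] had to be replaced.

**Example 1.** Property (b) cannot be dropped from Lemma 4.3. Take $\phi_k=1/2$ and

$$B_k=\begin{pmatrix}a_k&2\\2&1\end{pmatrix},\qquad s_k=\begin{pmatrix}1\\0\end{pmatrix},\qquad y_k=\begin{pmatrix}1\\2\end{pmatrix},\qquad a_0=5.$$

Then (3.1) gives

$$B_{k+1}=\begin{pmatrix}1&2\\2&a_{k+1}\end{pmatrix},\qquad a_{k+1}=2a_k+1-\frac2{a_k}>2a_k.$$

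Repeat the step with the two coordinates exchanged, and continue alternately. Property (a) holds, and so does (c), since $b_k\to\infty$. Yet $\operatorname{Tr}B_k=a_k+1$ grows geometrically.

Rescaling $(s_k,y_k)$ by $a_k^{-2}$ leaves the matrices unchanged and makes $(s_k^TB_ks_k)^2/s_k^Ty_k\to0$, which is the conclusion of [3, Lemma 4.3]. So that lemma and the curvature bounds do not imply the trace inequality [3, (4.17)], which permits only linear growth. This example concerns the matrix recursion and is not a run of Algorithm 1.

**Example 2.** The bound $\|g(x)-g(y)\|\ge m\|x-y\|$ on $\Omega_1$, asserted in [3, (4.5)], does not follow from Assumption A. Let

$$g(\xi,\eta)=(e^\xi\cos\eta-1,\,-e^\xi\sin\eta),\qquad \Omega_1=\{|\xi|<1\}.$$

The Jacobian is $e^\xi$ times a symmetric orthogonal matrix, and $\|g(\xi,\eta)\|\ge|e^\xi-1|$. Assumption A therefore holds whenever $e^{\varepsilon/2}\|g_0\|\le1/2$. However, $g$ vanishes at $(0,2\pi j)$ for every integer $j$, so the bound fails and $\Omega$ is unbounded.

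This is the reason for the flow argument in Lemma 4.1. If that bound or the boundedness of $\Omega$ is assumed, the flow argument is not needed to prove $g_k\to0$.
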